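# THE COST OF NON-IDENTICAL OBSERVATIONS IN ESTIMATING PARTIAL DERIVATIVES OF AN AVERAGE DENSITY BELONGING TO A SYMMETRIC CONVEX FAMILY

Claude

*Autonomous unpublished manuscript*

## 1. Introduction and Summary

Let $X_1,\dots,X_n$ be independent $k$-variate random variables with densities $p_1,\dots,p_n$, and let $\bar p=n^{-1}\sum p_j$. Susarla and Kumar (1975) extended the kernel method of Parzen (1962) and Cacoullos (1966) to the estimation of $\bar p$ and its partial derivatives. With $s$ bounded derivatives, their estimator of a derivative of order $\nu$ has mean squared error $O(n^{-2(s-\nu)/(2s+k)})$. By Stone (1980), this rate cannot be bettered even for i.i.d. observations. The bias of such an estimator, and the usual bound on its variance, involve the $p_j$ only through $\bar p$. One may therefore ask how far the agreement with the i.i.d. case extends. If $\bar p$ is known to lie in a family $\mathscr F$, can its derivatives be estimated as accurately as from an i.i.d. sample with density $\bar p$?

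Several results suggest that they can. For one real affine functional and a convex constraint on the average, Polyanskiy and Wu (2019), extending Donoho and Liu (1991), showed under regularity conditions that the two quadratic minimax risks have the same order, apart from a term of order $1/n$. Estimators built from robust tests have global risk bounds, in terms of metric or combinatorial dimensions, which persist for non-identical observations; see Birgé (1983), Baraud and Birgé (2018), and Baraud, Halconruy and Maillard (2022). Garg, Pabbaraju, Shiragur and Valiant (2023) showed that an unrestricted average on a finite set is learned in total variation at the i.i.d. rate, although testing its uniformity becomes harder. These works do not compare the two global minimax risks for a general family.

We show that the two global risks can differ in order, and we find the largest possible difference for convex families with a centre of symmetry. Fix a partial derivative, possibly of order zero, and take as loss the integrated $q$th power of the error, $1\le q\le2$. Let $R_n$ be the minimax risk for $n$ independent observations whose *average* density lies in $\mathscr F$. Let $R_m^0$ be the minimax risk for $m$ i.i.d. observations. For $3\le m\le n\le m^2$ we prove that

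$$
\sup_{\mathscr F}\frac{R_n(\mathscr F)}{R_m^0(\mathscr F)}\ \asymp\ \rho(m,n):=
\begin{cases}
\dfrac{\log m}{\log(2n/m)}, & 1<q\le2,\\[3mm]
\dfrac{\log m}{\log\{(2n/m)\log m\}}, & q=1.
\end{cases}
\tag{1.1}
$$

The supremum is over symmetric convex families whose derivatives form a totally bounded subset of $L^q$ (Theorems 3.1 and 3.2). The lower bound holds even when each $p_j$ has uniformly bounded derivatives up to order $s$, and so satisfies the conditions of Susarla and Kumar. The individual $p_j$ are not required to lie in $\mathscr F$.

At equal sample sizes, the worst-case cost of non-identical observations is thus of order $\log n$ in mean integrated squared error. It is of order $\log n/\log\log n$ in mean $L^1$ error, which includes total variation. In each case one fixed family attains this cost along a subsequence (Corollary 3.2). To recover the i.i.d. accuracy within a constant factor for all these families, the sample must be enlarged by a power of its size (Corollary 3.1).

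Section 2 gives the notation. Section 3 proves the upper bound and analyses a family built from certain arrays of signs. Section 4 shows that these arrays exist. Section 5 records two extensions and the limits of the results.

## 2. Notation

Fix $k\ge1$, $q\in[1,2]$, a partial derivative $\partial$ of total order $\nu\ge0$, and an integer $s>\nu$. The norm of $L^q(R^k)$ is $\|\cdot\|$. Put

$$R_n(\mathscr F)=\inf_{\hat f}\ \sup_{p_1,\dots,p_n:\ \bar p\in\mathscr F}E\|\hat f-\partial\bar p\|^q,$$

where $\hat f$ ranges over estimators based on $X_1,\dots,X_n$. Randomized estimators are allowed. The risk $R_n^0(\mathscr F)$ is defined in the same way with $p_1=\dots=p_n$.

Throughout, $3\le m\le n\le m^2$, $\lambda=n/m$ and $\rho=\rho(m,n)$. Note that $\rho\ge1/3$. The letters $c,C$ denote positive constants depending at most on $k,s,q$. We write $I(U;V)$ for mutual information, and use natural logarithms.

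## 3. Results

The families considered satisfy the following conditions.

$(A_1)$ $\mathscr F$ is convex, and there is $p_0\in\mathscr F$ such that $2p_0-p\in\mathscr F$ for all $p\in\mathscr F$.

$(A_2)$ The functions $\partial p$, $p\in\mathscr F$, exist and form a totally bounded subset of $L^q$.

In the examples, every density also satisfies the next condition, for a number $b$ depending only on $k$ and $s$.

$(B)$ The density and its partial derivatives up to order $s$ are continuous and bounded by $b$.

### 3a. An upper bound for $R_n$

THEOREM 3.1. *If $\mathscr F$ satisfies $(A_1)$ and $(A_2)$, then $R_n(\mathscr F)\le C\rho R_m^0(\mathscr F)$, where $C$ is an absolute constant.*

REMARK. Nothing is assumed about the individual densities $p_j$.

Put $\mathscr D=\mathscr F-p_0$ and $\chi(f)=\int f^2/p_0$, with $0/0=0$. The set $\mathscr D$ is convex and symmetric about zero. Its members satisfy $|f|\le p_0$, so $\chi(f)\le1$.

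Give $\mathbf p=(p_1,\dots,p_n)$ a finitely supported prior under which $\bar p\in\mathscr F$. Generate $X=(X_1,\dots,X_n)$, and then draw $\mathbf p'$ from the posterior distribution given $X$. The pairs $(\mathbf p,X)$ and $(\mathbf p',X)$ have the same law. Set

$$\delta=(\bar p-\bar p')/2\in\mathscr D.$$

The first lemma controls a conditional mean by mutual information, in the manner of Russo and Zou (2016).

LEMMA 3.1. *For every random element $U$ defined jointly with $\delta$,*
$$E\chi(E[\delta\mid U])\le 8I(U;\delta)/n.$$

PROOF. Let $g$ be a fixed function with $|g|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, and $\bar p\le2p_0$, conditioning on $\mathbf p$ gives

$$E\exp\Big\{\pm\tfrac14\Big(\sum g(X_j)-n\int g\bar p\Big)\Big\}\le\exp\Big(\frac n8\int g^2p_0\Big).$$

The same holds with $\bar p'$ in place of $\bar p$. By the Schwarz inequality,

$$E\exp\Big(\frac n4\int g\delta-\frac n8\int g^2p_0\Big)\le1. \tag{3.1}$$

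Now take $g=g_U=E[\delta\mid U]/p_0$. Then (3.1) holds under the product of the laws of $U$ and $\delta$. The variational inequality for relative entropy yields

$$I(U;\delta)\ge E\Big[\frac n4\int g_U\delta-\frac n8\int g_U^2p_0\Big]=\frac n8E\chi(E[\delta\mid U]).\qquad\square$$

The next lemma, needed only for $q=1$, is a case of an inequality of de la Peña (1990). We include a short proof.

LEMMA 3.2. *Let $(d_t)$ be a finite sequence of real martingale differences. Let $(\tilde d_t)$ be independent, with $\tilde d_t$ distributed as $d_t$. Then $E|\sum d_t|\le CE|\sum\tilde d_t|$ for an absolute constant $C$.*

PROOF. For $y>0$ put $a=\sum E\min(1,yd_t^2)$. Then $E\min(1,y\sum d_t^2)\le\min(1,a)$, whereas

$$E\min\Big(1,y\sum\tilde d_t^2\Big)\ge1-\prod Ee^{-yd_t^2}\ge1-e^{-a/2}\ge\tfrac13\min(1,a).$$

Integration against $y^{-3/2}dy$ gives $E(\sum d_t^2)^{1/2}\le3E(\sum\tilde d_t^2)^{1/2}$. By Davis (1970), $E|\sum d_t|\le CE(\sum d_t^2)^{1/2}$. By the Marcinkiewicz–Zygmund inequality, $E(\sum\tilde d_t^2)^{1/2}\le CE|\sum\tilde d_t|$. $\square$

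PROOF OF THEOREM 3.1. Randomized rules with values in a finite net of $\partial\mathscr F$ form a convex weak\* compact set, on which each risk is affine and continuous. By $(A_2)$ and the minimax theorem of Fan (1953), it therefore suffices to bound the Bayes risk of every finitely supported prior. The estimator $\partial\bar p'$ has Bayes risk $2^qE\|\partial\delta\|^q$. Fix $R>R_m^0(\mathscr F)$. We shall show that $E\|\partial\delta\|^q\le C\rho R$.

If $f\in\mathscr D$ and $m\chi(f)\le1/4$, the laws of $m$ observations from $p_0$ and from $p_0+f$ are within total variation $1/2$. Comparing these two densities gives $\|\partial f\|^q\le CR$. Shrinking a general $f$ towards zero and using $q\le2$, we obtain

$$\|\partial f\|^q\le CR\{1+m\chi(f)\},\qquad f\in\mathscr D. \tag{3.2}$$

For positive integers $m'$ and $T$, define a Markov chain $U_0,\dots,U_T$ as follows. Put $U_0=\delta$ and $\delta_t=E[\delta\mid U_t]\in\mathscr D$. Given $U_t$, let $U_{t+1}$ be an i.i.d. sample of size $m'$ from $p_0+\delta_t/4$. Then

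$$I(U_{t+1};\delta)\le I(U_{t+1};U_t)\le m'E\chi(\delta_t)/16.$$

By Lemma 3.1 and induction,

$$E\chi(\delta_T)\le(m'/2n)^T. \tag{3.3}$$

The Markov property shows that $(\delta_t)$ is a reversed martingale and that $\delta_{t+1}=E[\delta_t\mid U_{t+1}]$. Write

$$\partial\delta=\sum_{t<T}d_t+\partial\delta_T,\qquad d_t=\partial(\delta_t-\delta_{t+1}).$$

We shall choose $T\le C\rho$ and $m'$ so that the right side of (3.3) is at most $1/m$. Then (3.2) gives $E\|\partial\delta_T\|^q\le CR$, and it remains to prove

$$E\Big\|\sum d_t\Big\|^q\le CTR. \tag{3.4}$$

*The case $q>1$.* Take $m'=m$ and $T=\lceil\log m/\log2\lambda\rceil$. An i.i.d. estimator of risk at most $R$, applied to $U_{t+1}$, provides an estimator of $\partial\delta_t$ of risk at most $4^qR$. By Jensen's inequality and the triangle inequality, the conditional mean has at most $2^q$ times this risk. Hence $E\|d_t\|^q\le8^qR$.

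For real martingale differences, $E|\sum d_t|^q\le2\sum E|d_t|^q$ (von Bahr and Esseen (1965)). Applying this at each point of $R^k$ and integrating proves (3.4). The argument is also valid for $q=1$, and settles that case when $m$ is bounded.

*The case $q=1$, with $m$ large.* Take $T=\lceil4\rho\rceil$ and $m'=\lceil2m/T\rceil$, so that $m'/2n\le3/(2\lambda T)$. For large $m$,

$$2\lambda T/3\ge(2\lambda\log m)^{1/4}.$$

Indeed, if $\lambda\ge\log m$ the right side is at most $(2\lambda^2)^{1/4}$. Otherwise it is at most $(2\log^2m)^{1/4}$, while $T\ge\log m/\log(2\log^2m)$. Thus the right side of (3.3) is at most $1/m$.

Take independent pairs $(\tilde\delta_t,V_t)$, $0\le t<T$, with the laws of $(\delta_t,U_{t+1})$. The random density

$$p_0+(4T)^{-1}\sum\tilde\delta_t$$

belongs to $\mathscr F$. To obtain $m$ i.i.d. observations from it, choose $m$ independent uniform labels $t$, and sample from $p_0+\tilde\delta_t/4$ for each label. By Chebyshev's inequality, with probability at least $1-T^2/m\ge1/2$ no label occurs more than $m'$ times. This event is independent of the $\tilde\delta_t$, and on it the observations can be read from the $V_t$.

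Consequently some randomized function of $(V_t)$ estimates $\sum\partial\tilde\delta_t$ with mean error at most $8TR$. Passing to the conditional mean gives

$$E\Big\|\sum\tilde d_t\Big\|\le16TR,\qquad \tilde d_t=\partial(\tilde\delta_t-E[\tilde\delta_t\mid V_t]).$$

The $\tilde d_t$ are independent and have the laws of the $d_t$. Lemma 3.2, applied at each point and integrated, proves (3.4). $\square$

### 3b. A family indexed by a tree

The example uses the paired cells of Paninski (2008), whose imbalance is detected by two observations falling in one cell. As Garg et al. (2023) observed for testing, non-identical sampling can suppress such coincidences. Since our family must be convex, the i.i.d. estimator has to succeed for every mixture of the basic densities. We arrange the cells along a tree, so that a vertex of substantial weight in any mixture reveals its ancestors.

We describe the construction for $k=1$. Let $\phi$ be an infinitely differentiable density which vanishes outside $[0,3]$ and equals $1/2$ on $[1,2]$. For $k>1$, multiply every density below by $\phi(x_2)\cdots\phi(x_k)$. The added coordinates carry no information, and all distances are multiplied by one positive constant.

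Let $M=2$ if $q>1$, and $M=\lceil\log m\rceil^2$ if $q=1$. Let $\Gamma$ be a sufficiently large absolute constant, and let $c_0\le1$ be a small positive constant depending on $s$. Put

$$J=\lfloor c_0\log m/\log(2\lambda M)\rfloor.$$

We assume $J\ge2$ until Section 3e. Then $c\rho\le J\le\log m$. Define

$$S=16J^3M^{2J},\qquad H=\lceil\Gamma\lambda S^4\rceil,\qquad h_l=H\lceil\Gamma\lambda^4M^{10}\rceil^l,$$
$$D=8S^4h_J,\qquad \beta=S^2m^{-1/2}.$$

Take a rooted tree with levels $0,\dots,J$, in which each vertex at level $l-1$ has $2^{h_l}$ children. Level $l$ has at most $2^{2h_l}$ vertices. The path to a leaf $z$ is written $z_1,\dots,z_J=z$.

For each pair $(l,i)$ with $1\le i<l\le J$, take a *block* of cells with $N$ rows and $Q$ columns, where

$$\varepsilon=M^{-i},\qquad N=32h_l\varepsilon^{-2},\qquad Q=512\varepsilon^{-4},\qquad\alpha=\varepsilon^2/10.$$

We call these cells of level $l$, and suppress the block in the notation. For each $l$,

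$$\sum_i\alpha^2N\le h_l/9. \tag{3.5}$$

In block $(l,i)$, each vertex $w$ at level $l-i$ is given a map $\sigma_w$ from rows to columns. Each vertex $v$ at level $l$ is given signs $\xi_v(1),\dots,\xi_v(N)$. If $w$ is the ancestor of $v$ at level $l-i$, put

$$g_v(r,y)=\xi_v(r)1\{y=\sigma_w(r)\}.$$

Each vertex $v$ other than the root is also given a vector $e_v\in\{-1,1\}^D$.

For $v$ at level $l$, let $P_v$ be the law of independent signs, indexed by all cells $\gamma$ of level $l$, with means $\alpha g_v(\gamma)$. For $w$ at level $l-1$, average $P_v$ over the children of $w$, and take the total variation distance from the law of independent fair signs. Let $\zeta_l$ be the mean of this distance over $w$. There are no cells of level 1, and $\zeta_1=0$.

We require the following properties, which are established in Section 4.

$(C_1)$ $|\langle e_v,e_{v'}\rangle|\le DS^{-2}$ for distinct vertices at the same level.

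$(C_2)$ In each block, $|\langle g_v,g_{v'}\rangle|\le\varepsilon N/2$ for $v\ne v'$.

$(C_3)$ In each block, $\sigma_w$ and $\sigma_{w'}$ agree in at most $2N/Q$ rows for $w\ne w'$.

$(C_4)$ $\sum_l\zeta_l\le2Je^{-H/4}$.

Let $K$ be the total number of cells. Each of $J,S,D,K$ is at most $(2\lambda M)^{C_1J}\le m^{C_1c_0}$, with $C_1$ absolute. We can therefore choose $c_0$ so that

$$K\le m^{1/2}/2,\qquad\beta(JD)^s\le1/2. \tag{3.6}$$

Fix a nonzero infinitely differentiable function $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Divide $[1,2]$ into $J$ equal intervals $I_1,\dots,I_J$, and each of these into $D$ equal parts. For $v$ at level $l$, define $\tau_v$ on the $d$th part of $I_l$ to be $e_v(d)$ times the copy of $\psi$ obtained by translating and rescaling its argument. Put $\tau_v=0$ outside $I_l$. The number

$$\Delta=\|\partial(\beta\tau_v)\|^q=J^{-1}\beta^q(JD)^{\nu q}\|\psi^{(\nu)}\|^q$$

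does not depend on $v$. By the definition of $\beta$ and (3.6),

$$\Delta\ge cSm^{-q/2},\qquad J\Delta\le C(JD)^{-q}. \tag{3.7}$$

For coefficients $a_v$ indexed by the vertices of one level,

$$\Big\|\partial\Big(\beta\sum a_v\tau_v\Big)\Big\|^q=\frac\Delta D\sum_{d=1}^D\Big|\sum a_ve_v(d)\Big|^q. \tag{3.8}$$

Assign to each cell $\gamma$ two translates $\phi_\gamma^+$ and $\phi_\gamma^-$ of $\phi$. All their supports are to be disjoint from one another and from $[0,3]$. An observation in the support of $\phi_\gamma^\pm$ is said to fall in $\gamma$ with sign $\pm1$. For a leaf $z$ and a cell $\gamma$ of level $l$, define the densities

$$f_z=\phi+\beta(\tau_{z_1}+\dots+\tau_{z_J}),\qquad
f_{z,\gamma}=\frac{1+\alpha g_{z_l}(\gamma)}2\phi_\gamma^++\frac{1-\alpha g_{z_l}(\gamma)}2\phi_\gamma^-,$$

$$p^z=\omega f_z+n^{-1}\sum_\gamma f_{z,\gamma},\qquad\omega=1-K/n\ge1/2.$$

Let $p_0$ be given by the same formula with $\beta$ and all the $\alpha$ set to zero. Our family is

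$$\mathscr F=\Big\{p_0+\sum_z\pi_z(p^z-p_0):\ \sum_z|\pi_z|\le1\Big\}. \tag{3.9}$$

Since $|p^z-p_0|\le p_0$, its members are densities. It is finite-dimensional and satisfies $(A_1)$ and $(A_2)$. By (3.6), its members and all the $f_z$ and $f_{z,\gamma}$ satisfy $(B)$.

For $p\in\mathscr F$, the cells contribute at most $CKn^{-q}\le Cm^{-q/2}\le C\Delta$ to $\|\partial(p-p_0)\|^q$. Together with (3.8), this gives

$$\|\partial(p-p_0)\|^q\le CJ\Delta. \tag{3.10}$$

### 3c. Risk for non-identical observations

LEMMA 3.3. *The family (3.9) has $R_n(\mathscr F)\ge J\Delta/32$, even if each $p_j$ is required to satisfy $(B)$.*

PROOF. Choose a leaf $Z$ uniformly. Take one observation from each $f_{Z,\gamma}$, and the remaining $n-K$ from $f_Z$. The average density is $p^Z$. The observations in the cells depend on $Z$ only through their signs.

Fix $l$, and let $F$ be the event that a given rule guesses $Z_l$ correctly. We claim that $P(F)\le1/2$. We change the joint law of $Z$ and the observations three times.

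First replace $f_Z$ by $\phi$, obtaining a law $P'$. The likelihood ratio $dP/dP'$ has second moment at most $(1+2\beta^2)^n\le e^{2\lambda S^4}$ under $P'$. Hence

$$P(F)^2\le e^{2\lambda S^4}P'(F).$$

Next replace the signs at levels $J,J-1,\dots,l+1$, in that order, by independent fair signs, obtaining $P''$. When level $t$ is treated, its signs are, given $Z_{t-1}$, independent of all the other observations. Their law is the average of $P_v$ over the children of $Z_{t-1}$. The replacement therefore changes the joint law of $Z_l$ and the observations by at most $\zeta_t$ in total variation. By $(C_4)$,

$$P'(F)\le P''(F)+2Je^{-H/4}.$$

Finally replace the signs at level $l$ by fair signs. The observations now depend on $Z$ only through its ancestor at level $l-1$, so $F$ has probability at most $2^{-h_l}$. By (3.5), the likelihood ratio for this last change has second moment at most $e^{h_l/9}$. Thus

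$$P''(F)^2\le e^{h_l/9}2^{-h_l}\le e^{-H/2}.$$

Combining these bounds gives $P(F)^2\le3J\exp(2\lambda S^4-H/4)\le1/4$ for large $\Gamma$, as claimed.

By $(C_1)$, the vectors $e_v$ of two distinct vertices at level $l$ differ in at least $D/4$ coordinates. By (3.8), the corresponding values of $\partial p^z$ on $I_l$ are at $L^q$ distance at least $2\omega(\Delta/4)^{1/q}$. Given any estimator, guess $Z_l$ by choosing the nearest of these functions. A wrong guess entails loss at least $\omega^q\Delta/4\ge\Delta/16$ on $I_l$. The expected loss on each of the $J$ intervals is therefore at least $\Delta/32$. $\square$

### 3d. Risk for identically distributed observations

LEMMA 3.4. *The family (3.9) has $R_m^0(\mathscr F)\le C\Delta$.*

PROOF. We may use a Poisson number of observations with mean $m/2$. This number exceeds $m$ with probability at most $2/m$. In that case we return $\partial p_0$, which by (3.10) adds at most $C\Delta$ to the risk. Under Poisson sampling, the observations in disjoint regions are independent.

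Let the true density $p$ have coefficients $\pi_z$. For a vertex $v$, let $\pi(v)$ and $\mu(v)$ be the sums of $\pi_z$ and $|\pi_z|$ over the leaves descending from $v$. The $\mu(v)$ at each level sum to at most one, and on $[0,3]$,

$$p-p_0=\omega\beta\sum_v\pi(v)\tau_v.$$

We select a short list of vertices, estimate their coefficients, and show that the other coefficients may be neglected.

*Selection of the list.* In block $(l,i)$ put $G=\sum_v\pi(v)g_v$, the sum being over level $l$. For $w$ at level $l-i$ define

$$\mathcal E(w)=N^{-1}\sum_rG(r,\sigma_w(r))^2.$$

We need two facts.

(a) *If a descendant $v$ of $w$ at level $l$ has $|\pi(v)|\ge\varepsilon$, then $\mathcal E(w)\ge\varepsilon^2/4$.* Indeed, $(C_2)$ gives $|\langle G,g_v\rangle|\ge\varepsilon N/2$, and $\langle G,g_v\rangle^2\le N^2\mathcal E(w)$.

(b) *Fewer than $t=16\varepsilon^{-2}$ vertices have $\mathcal E(w)\ge\varepsilon^2/8$.* We use the counting argument behind the Johnson bound in coding theory. Each row has $\sum_y|G(r,y)|\le1$, so $G^2\le1$ and $\sum G^2\le N$. Given $t$ distinct vertices, a cell lying on $a$ of their graphs is counted $a\le1+\binom a2$ times. By $(C_3)$, their values of $\mathcal E$ sum to at most $1+t^2/Q=3/2$. This is less than $t\varepsilon^2/8=2$.

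For a cell $\gamma$, let $Y_\gamma$ be the product of the signs of the first two observations in it, or zero if there are fewer than two. The number of observations in a cell is Poisson with mean $1/(2\lambda)$. Hence

$$EY_\gamma=\kappa\alpha^2G(\gamma)^2,$$

where $\kappa\ge1/(16\lambda^2)$ is the known probability of at least two observations. Accept $w$ in this block if

$$N^{-1}\sum_rY_{(r,\sigma_w(r))}\ge3\kappa\alpha^2\varepsilon^2/16.$$

The left side has mean $\kappa\alpha^2\mathcal E(w)$. By Hoeffding's inequality, it deviates from its mean by more than $\kappa\alpha^2\varepsilon^2/16$ with probability at most

$$2\exp(-N\kappa^2\alpha^4\varepsilon^4/512)\le2e^{-4h_{l-i}}.$$

The last step uses $h_l\ge\Gamma\lambda^4\varepsilon^{-10}h_{l-i}$ and that $\Gamma$ is large. Thus the event $\Omega$ that no such deviation occurs, for any vertex in any block, has probability at least $1-2J^2e^{-H}\ge1-1/J$.

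Let $\mathscr L$ consist of all accepted vertices and their ancestors, omitting the root. If it has more than $S$ members, replace it by the empty set. By (b), this replacement does not occur on $\Omega$. By (a), the following holds on $\Omega$ for each vertex $w\notin\mathscr L$ other than the root:

$$|\pi(v)|\le\min\{M^{-i},\mu(w)\}\quad\text{for every descendant }v\text{ lying }i\ge0\text{ levels below }w. \tag{3.11}$$

*The listed coefficients.* For $v\in\mathscr L$ put

$$\hat\pi(v)=\frac{2\sum_j\tau_v(X_j)}{m\omega\beta\int\tau_v^2}.$$

The list is independent of the observations in $[0,3]$. Given the list, $(C_1)$ shows that $\hat\pi(v)$ has bias at most $S^{-2}$. Since $p\le1$ on $[1,2]$ and $\int\tau_v^2=J^{-1}\int\psi^2$, its variance is at most $CJ/(m\beta^2)=CJS^{-4}$. As $|\mathscr L|\le S$,

$$E\Big(\sum_{v\in\mathscr L}|\hat\pi(v)-\pi(v)|\Big)^2\le C.$$

Our estimator is

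$$\partial\Big(p_0+\omega\beta\sum_{v\in\mathscr L}\hat\pi(v)\tau_v\Big).$$

The errors in the listed coefficients contribute at most $C\Delta$ to its risk. So do the cells, as noted before (3.10).

*The unlisted coefficients.* Let $\eta_l^2$ be the sum of $\pi(v)^2$ over the unlisted vertices at level $l$. By (3.8), $(C_1)$ and $q\le2$, these vertices contribute at most

$$C\Delta\sum_l(\eta_l^2+S^{-2})^{q/2}\le C\Delta\Big(1+\sum_l\eta_l^q\Big).$$

Since $\sum\eta_l^q\le J$ always, it suffices to bound this sum by a constant on $\Omega$.

Let $W$ be the set of unlisted vertices whose parent is listed or is the root. The subtrees headed by the members of $W$ partition the unlisted vertices, and $\sum_{w\in W}\mu(w)\le1$. By (3.11), the sum of $\pi(v)^2$ over the descendants $i$ levels below $w$ is at most

$$\mu(w)\min\{M^{-i},\mu(w)\}\le\big(\mu(w)M^{-i(q-1)}\big)^{2/q}.$$

If $q>1$, subadditivity of $y\mapsto y^{q/2}$ gives

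$$\sum_l\eta_l^q\le\sum_{w\in W}\mu(w)\sum_{i\ge0}2^{-i(q-1)}\le C.$$

If $q=1$, note that unlisted vertices outside $W$ have $|\pi(v)|\le1/M$. They contribute at most $1/M$ to each $\eta_l^2$. Hence

$$\sum_l\eta_l\le\sum_{w\in W}\mu(w)+JM^{-1/2}\le2.\qquad\square$$

### 3e. Sharpness of the upper bound

THEOREM 3.2. *For every $3\le m\le n\le m^2$ there is a family $\mathscr F$ satisfying $(A_1)$ and $(A_2)$, whose members satisfy $(B)$, such that*

$$R_n(\mathscr F)\ge c\rho R_m^0(\mathscr F)>0.$$

*This remains true when each $p_j$ in the definition of $R_n$ is required to satisfy $(B)$.*

PROOF. If $J\ge2$, combine Lemmas 3.3 and 3.4. Positivity follows from (3.2).

If $J<2$, then $\rho\le C$. Take the segment $\{\phi+t\psi(\cdot-1):|t|\le(4\sqrt n)^{-1}\}$. The constant estimator $\partial\phi$ gives $R_m^0\le Cn^{-q/2}$. Inequality (3.2), with $n$ in place of $m$, gives $R_n\ge R_n^0\ge cn^{-q/2}$. $\square$

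Theorems 3.1 and 3.2 prove (1.1). Solving (1.1) for $n$ gives the following.

COROLLARY 3.1. *For $0<\theta\le1$, every family satisfying $(A_1)$ and $(A_2)$ has $R_{\lceil m^{1+\theta}\rceil}\le(C/\theta)R_m^0$. Conversely, fix $A\ge1$ and let $m$ be large. If $n\ge m$ and $R_n\le AR_m^0$ for all such families, then $n\ge m^{1+c/A}$.*

The family in Theorem 3.2 depends on the sample sizes. This dependence can be removed along a subsequence.

COROLLARY 3.2. *For each $k,s,q$ and $\partial$, there is one family $\mathscr F$ satisfying $(A_1)$ and $(A_2)$, whose members satisfy $(B)$, such that*

$$0<\limsup_{n\to\infty}\frac{R_n(\mathscr F)}{\rho(n,n)R_n^0(\mathscr F)}<\infty.$$

PROOF. Let $\mathscr F_i$ be the family (3.9) for the sizes $m_i$ and $2m_i$, with parameters $J_i,\Delta_i$. Translate these families so that their supports are disjoint, and put

$$\mathscr F=\Big\{\sum_{i\ge1}2^{-i}f_i:\ f_i\in\mathscr F_i\Big\},\qquad n_i=2^{i+1}m_i.$$

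We choose $m_i\ge2^{i+1}$ inductively. By (3.7), $m_i^{q/2}\Delta_i\to\infty$ and $J_i\Delta_i\to0$ as $m_i\to\infty$. Conditions $(A_1)$ and $(B)$ are clear, and $(A_2)$ follows from (3.10).

Among $n_i$ observations, give $2m_i$ the densities used in Lemma 3.3. Give the others the normalized weighted sum of the centres of the remaining families. This shows that $R_{n_i}(\mathscr F)\ge c2^{-iq}J_i\Delta_i$.

Among $n_i$ i.i.d. observations, at least $m_i$ come from the $i$th component, except with probability at most $2/m_i$. By Lemma 3.4 and (3.10), this component is estimated with risk at most $C2^{-iq}\Delta_i$.

The earlier components lie in a finite-dimensional space of smooth functions which does not depend on $m_i$. Estimating their coefficients in an orthonormal basis by sample means gives risk $O(n_i^{-q/2})$. This is below $2^{-iq}\Delta_i$ when $m_i$ is large enough.

Replacing the later components by their centres costs at most $C\sum_{h>i}J_h\Delta_h$. This too is below $2^{-iq}\Delta_i$ if the later $m_h$ grow fast enough.

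Hence $R_{n_i}/R_{n_i}^0\ge cJ_i\ge c\rho(n_i,n_i)$. Theorem 3.1 gives finiteness. $\square$

## 4. Existence of the Arrays

Choose all the signs $e_v(d)$ and $\xi_v(r)$, and all the columns $\sigma_w(r)$, independently and uniformly. We show that $(C_1)$ through $(C_4)$ hold together with positive probability.

For two distinct vertices at level $l$, Hoeffding's inequality bounds the probability that $(C_1)$ fails by

$$2\exp\{-D/(2S^4)\}\le2e^{-4h_l}.$$

Given the maps $\sigma_w$, the inner product in $(C_2)$ is a sum of at most $N$ independent fair signs. Thus $(C_2)$ fails for a given pair with probability at most

$$2\exp(-\varepsilon^2N/8)=2e^{-4h_l}.$$

The number of agreements in $(C_3)$ is binomial with mean $N/Q$. It exceeds twice its mean with probability at most

$$\exp\{-N/(3Q)\}=\exp(-h_l\varepsilon^2/48)\le e^{-4h_{l-i}}.$$

There are at most $2^{4h_t}$ pairs at level $t$, and $2^{4h_t}e^{-4h_t}\le e^{-H}$. So the probability that any of $(C_1)$, $(C_2)$, $(C_3)$ fails is at most $6J^2e^{-H}<1/2$.

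For $(C_4)$ we use a second moment form of the covering argument of Wyner (1975). Fix the maps $\sigma$, a vertex at level $l-1$, and signs $(y_\gamma)$ on the cells of level $l$. For each child $v$, the density of $P_v$ with respect to fair signs is

$$\ell_v(y)=\prod_\gamma\{1+\alpha g_v(\gamma)y_\gamma\}.$$

As functions of the random signs $\xi_v$, these $2^{h_l}$ variables are independent and have mean one. By (3.5), their second moments are at most $e^{h_l/9}$. Their average therefore has variance at most $2^{-h_l}e^{h_l/9}\le e^{-H/2}$.

Averaging over $y$ and the parent gives $E\zeta_l\le e^{-H/4}$. By Markov's inequality, $(C_4)$ holds with probability at least $1/2$. Arrays with all four properties therefore exist.

## 5. Final Remarks

The same proofs determine the worst case over all seminorms, with risk measured by the mean error and $(A_2)$ understood in the given seminorm. The first case of the proof of Theorem 3.1, with the triangle inequality, bounds the ratio of risks by $C\log m/\log(2n/m)$. For the converse, take $M=2$ in (3.9) and use the seminorm

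$$|f|_*=\max_z\Big|\sum_l\frac{\int f\tau_{z_l}}{\beta\int\tau_{z_l}^2}\Big|.$$

Here $|\beta\tau_v|_*=1$. On $\Omega$, (3.11) and $(C_1)$ bound the seminorm of the unlisted part by $2+JS^{-2}$, so the i.i.d. risk is bounded. On the other hand, $|p^z-p^{z'}|_*\ge J/4$ when $z_1\ne z_1'$. The proof of Lemma 3.3 then gives risk at least $cJ$ for non-identical observations. At equal sample sizes the worst seminorm thus costs a factor of order $\log n$, and the $L^1$ norm saves a factor of order $\log\log n$ on this.

Exact symmetry is not needed in Theorem 3.1. Suppose that $\mathscr F$ is convex, satisfies $(A_2)$, and contains $\mathscr F'=p_0+\theta(\mathscr F-\mathscr F)$ for some $0<\theta\le1$. Replacing each observation, with probability $1-\theta$, by a draw from $p_0$ moves the average into the symmetric family $\mathscr F'$. Hence $R_n(\mathscr F)\le C\theta^{-q}\rho R_m^0(\mathscr F)$. We have not proved an upper bound for arbitrary convex families.

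Finally, the lower bound uses densities $p_j$ which are smooth but lie outside $\mathscr F$. If each $p_j$ must belong to the symmetric family $\mathscr F$, Theorem 3.1 still applies, but we do not claim that it is sharp. The likelihood ratios $p_j/p_0$ are then bounded, and the comparison of permuted and i.i.d. samples by Han and Niles-Weed (2024) becomes relevant.
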